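# What Activations Are Worth: Tight Query Complexity of Zeroth-Order Fine-Tuning of a Linear Layer with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation-guided zeroth-order (ZO) optimization uses the inputs of a linear layer to choose its perturbations. Lin et al. (2026) show that this can align better with the gradient than isotropic perturbation. We determine how far this advantage extends when the best guided algorithm is compared with the best algorithm that never sees an activation. We study one $p\times d$ layer with a stochastic convex Lipschitz loss, normalized activations, a comparator in the unit ball, and two queries (values or directional derivatives) per fresh minibatch. For small accuracy $\varepsilon$, let $N=p/\varepsilon^2$ and $k\asymp\min\{d,\varepsilon^{-2}\}$, and let $\rho\in[0,1]$ measure how much the activations change between minibatches. Up to absolute constants, the minimax number of minibatches is $N$ if the current activations are visible, $N+k\rho N$ if only their distribution is known, and $N+k\rho N+kN^{2/3}$ if neither is available. For fixed activations and a square layer, guidance therefore improves the minimax complexity by a factor of order at most $d^{1/3}$, and this factor is attained.

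## 1 Introduction

ZO methods fine-tune large language models from forward passes alone, which removes the memory cost of backpropagation. MeZO (Malladi et al., 2023) and LOZO (Chen et al., 2025) draw their perturbations without looking inside the network. AGZO (Lin et al., 2026) instead perturbs each linear layer along the leading directions of its current input activations. ZO-Act (Dong et al., 2026) computes such directions once from a calibration batch, and AIM-ZO (Xie et al., 2026) maintains them during training.

The theory of AGZO compares two particular estimators over one step. With a rank-$r$ subspace and input dimension $d$, the square of the expected cosine can be about $d/r$ times that of MeZO (Lin et al., Theorems 5.4 and 5.6). This leaves room in both directions. Another guided method might do much better. A black-box method might also learn the activation geometry from loss values and erase the advantage.

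We settle both questions, in the minimax sense, for one layer with a convex Lipschitz loss. With the notation of the abstract, the answer is as follows.

| Access to activations | Method with this access | Optimal number of minibatches |
|---|---|---|
| Current minibatch (*guided*) | AGZO | $N$ |
| Distribution only (*calibrated*) | ZO-Act | $N+k\rho N$ |
| None (*black-box*) | MeZO, LOZO | $N+k\rho N+kN^{2/3}$ |

Our contributions are the following.

- We prove that every black-box algorithm needs $\Omega(kN^{2/3})$ minibatches in the worst case, even when the activation matrix never changes. This separates activation guidance from all black-box methods, including those that learn a subspace or preconditioner.
- We give a black-box algorithm that matches this bound with no logarithmic loss. It learns its perturbation covariance from the same directional derivatives that drive its updates.
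- We prove matching bounds for guided and calibrated algorithms. When $p$ is fixed and $d$ is large, guided algorithms need $\varepsilon^{-2}$ minibatches. Black-box algorithms need $\varepsilon^{-10/3}$ for fixed activations and $\varepsilon^{-4}$ for unrestricted ones.

## 2 Background: Zeroth-Order Fine-Tuning of a Linear Layer

Let $W\in\mathbb R^{p\times d}$ be the displacement of a layer from its pretrained weights. A minibatch $B$ determines an activation matrix $H_B\in\mathbb R^{d\times m}$, with $m$ arbitrary, and a downstream loss $\varphi_B$. The objective is
$$F(W)=\mathbb E_B f(W;B),\qquad f(W;B)=\varphi_B(WH_B).$$
We assume that $\varphi_B$ is convex, differentiable and $\Lambda_B$-Lipschitz in Frobenius norm, that $F(0)$ is finite, and that
$$\mathbb E\Lambda_B^4\le1,\qquad \mathbb E\|H_B\|_F^4\le1. \tag{1}$$
An average of 1-Lipschitz token losses on inputs $\|h_j\|\le 1$ satisfies (1) with $H_B=m^{-1/2}[h_1,\dots,h_m]$. As in Lin et al., the gradient factors as
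$$\nabla f(W;B)=QH_B^\top,\qquad \|Q\|_F\le\Lambda_B .$$

An algorithm is *$\varepsilon$-accurate* if its output satisfies
$$\mathbb E F(\widehat W)\le\min_{\|W\|_F\le1}F(W)+\varepsilon .$$
Queries and outputs may leave the unit ball. Throughout, $0<\varepsilon\le1$ and
$$N=p/\varepsilon^2,\qquad k=\min\{d,\lceil 8/\varepsilon^2\rceil\}.$$
The letters $c,C$ denote positive absolute constants, and $\asymp$ hides only such constants.

### 2.1 Three Levels of Access

In each of $T$ rounds a fresh minibatch $B_t$ is drawn, and the algorithm submits $q$ queries together. Each query asks for a value $f(W;B_t)$ or a directional derivative $\langle\nabla f(W;B_t),\Delta\rangle$. The latter is the noiseless oracle of Lin et al. (Section 5.2). Queries may depend arbitrarily on earlier rounds, and computation and memory are unlimited.

- A **black-box** algorithm sees only the answers.
- A **calibrated** algorithm also knows the distribution of $H_B$.
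- A **guided** algorithm in addition sees $H_{B_t}$ before choosing its queries.

AGZO is a guided algorithm with $q=2$.

### 2.2 Limitations of Existing Guarantees

Classical two-point methods need $O(dN)$ rounds, and their lower bound, applied to a rank-one activation matrix, gives $\Omega(N)$ (Duchi et al., 2015; Shamir, 2017). The full-dimensional lower bound does not apply, because $H=I$ violates (1). This leaves a gap of a factor $d$.

Bounds in terms of the Hessian spectrum require smoothness (Malladi et al., 2023; Yue et al., 2023). Ellipsoidal sampling takes the geometry as an input (Sholokhov and Rogozin, 2026). Perturbation subspaces have been learned from function values (Choromanski et al., 2019), but we know of no published work that determines the minimax cost of doing so here.

The closest related problem is bandit PCA (Kotłowski and Neu, 2019). Blanchard et al. (2026) show that its minimax regret for rank $r$ is $r\sqrt{dT}$ up to logarithms, so learning begins at $T\approx r^2d$. The same threshold appears below. Their lower bound concerns regret against an adaptive adversary. Ours concerns i.i.d. minibatches, and it must exclude algorithms that optimize without ever estimating the hidden subspace.

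## 3 Structural Analysis of Activations

### 3.1 Activation Drift

For $\rho\in[0,1]$, let $\mathcal P(\rho)$ be the class of problems satisfying the assumptions of Section 2 for which there are a fixed matrix $\Sigma\succeq0$ and a random variable $\rho_B\ge0$ with
$$H_BH_B^\top\preceq\Sigma+\rho_BI,\qquad \operatorname{tr}\Sigma\le2,\qquad \mathbb E\rho_B^2\le\rho^2. \tag{2}$$
Problems with a fixed activation matrix lie in $\mathcal P(0)$, and every problem lies in $\mathcal P(1)$. Algorithms know $p,d,\varepsilon,\rho$. Large batches of independent tokens have small drift.

**Proposition 3.1.** *If $H_B=m^{-1/2}[h_1,\dots,h_m]$ with $h_j$ i.i.d. and $\|h_j\|\le1$, then (2) holds with $\rho=\min\{1,(2+\log d)/m\}$.*

*Proof.* See Appendix A.1. ∎

### 3.2 Dominant Directions as a Source of Noise

The following informal picture explains the exponent $2/3$. Suppose $HH^\top$ has $r$ eigenvalues of order $1/r$ above a flat tail of $k$ eigenvalues of order $1/k$. Let the dominant directions carry only gradient noise, and let the signal be spread over the tail.

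A black-box algorithm can average out the noise, which takes about $kN/r$ rounds. It can also locate the dominant directions and avoid them. A query reveals only about $1/r$ nats about their $kr$ parameters, so this takes about $kr^2$ rounds. The two costs meet at $r=N^{1/3}$.

## 4 Optimal Zeroth-Order Algorithms

All three algorithms use one directional derivative per round, along a rank-one matrix. They damp the perturbation in dominant activation directions and discard no direction on the basis of its singular value. In this they differ from AGZO.

### 4.1 A Guided Algorithm

Given $H$ with pseudoinverse $H^+$, draw $a$ uniformly from $\{\pm1\}^p$ and $\omega\sim\mathcal N(0,I_m)$. Set
$$\Delta=a\,\omega^\top H^+,\qquad y=\langle\nabla f(W;B),\Delta\rangle,\qquad \widehat G=y\,a\,(H\omega)^\top. \tag{3}$$
This is node perturbation (Werfel et al., 2005; Ren et al., 2023) written as a weight perturbation.

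**Proposition 4.1.** *Averaged SGD with estimator (3) is $\varepsilon$-accurate on $\mathcal P(1)$ after $\lceil3N\rceil$ rounds.*

*Proof.* See Appendix A.2. ∎

### 4.2 Calibrated and Black-Box Algorithms

We first apply a standard random projection. If $k=d$, let $S=I$. Otherwise let $S\in\mathbb R^{k\times d}$ have i.i.d. $\mathcal N(0,1/k)$ entries. We optimize $W=VS$ over $V\in\mathbb R^{p\times k}$.

Algorithm 1 maintains a trace-one matrix $P_t\succeq0$ that records the directions to avoid. It is updated with the resolvent potential of Batson et al. (2012), in the online form of Allen-Zhu et al. (2015).

> **Algorithm 1: Black-box optimization with a learned covariance**
>
> **Input:** horizon $T$, step size $\eta$, damping $s\in[1,k]$. Set $\theta=(ks)^{-1/2}$, $V_1=0$, $A_1=0\in\mathbb R^{k\times k}$.
>
> For $t=1,\dots,T$:
> 1. Choose $\zeta_t>\lambda_{\max}(A_t)$ so that $R_t=(\zeta_tI-A_t)^{-1}$ has $\operatorname{tr}R_t^2=1$. Set $P_t=R_t^2$.
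> 2. Set $\Omega_t=(I+sP_t)^{-1}$. Draw $v_t\sim\mathcal N(0,\Omega_t)$ and $a_t$ uniform on $\{\pm1\}^p$.
> 3. Query $y_t=\langle\nabla f(V_tS;B_t),\,a_tv_t^\top S\rangle$.
> 4. Set $V_{t+1}=V_t-\eta\,y_t\,a_t(\Omega_t^{-1}v_t)^\top$.
> 5. Set $\psi_t=\min\{\theta|y_t|,\ 1/(2v_t^\top R_tv_t)\}$ and $A_{t+1}=A_t+\psi_t(v_tv_t^\top-\Omega_t)$.
>
> **Return** $\widehat W=\frac1T\sum_tV_tS$.

A calibrated algorithm can compute a matrix $\Sigma$ satisfying (2). It skips steps 1 and 5 and uses $P_t=P_*$, where
$$P_*=\frac{S\Sigma S^\top+I/k}{\tau},\qquad \tau=1+\operatorname{tr}(S\Sigma S^\top). \tag{4}$$

**Theorem 4.2.** *With suitable $s$ and $\eta$, the calibrated algorithm is $\varepsilon$-accurate on $\mathcal P(\rho)$ within $C(N+k\rho N)$ rounds. Algorithm 1 is $\varepsilon$-accurate on $\mathcal P(\rho)$ within $C(N+k\rho N+kN^{2/3})$ rounds.*

*Proof.* See Appendix A.2. ∎

### 4.3 Memory and Finite Differences

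Algorithm 1 stores and diagonalizes a $k\times k$ matrix. It shows what queries can achieve and is not intended to match the memory footprint of AGZO.

Each directional derivative can be replaced by a two-pass finite difference with radius $\mu$. For any fixed problem, the expected error then converges to that of the stated algorithm as $\mu\to0$. Indeed, differentiable convex functions are continuously differentiable, all updates are continuous in the answers, and the Lipschitz bounds give dominated convergence.

## 5 Provable Limits of Activation Guidance

### 5.1 Lower Bounds

**Theorem 5.1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for all $p,d\ge1$, $\varepsilon\le\varepsilon_0$ and $1\le q\le\sqrt N$. Suppose an algorithm with $T$ rounds of $q$ queries is $\varepsilon$-accurate on $\mathcal P(\rho)$.*

*(a) If it is guided, then $qT\ge cN$.*

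*(b) If it is calibrated and $\rho>0$, then $qT\ge c\,kN/(q+1/\rho)$.*

*(c) If it is black-box, then $qT\ge c\,kN^{2/3}q^{-1/3}$, even for $\rho=0$.*

*Proof.* See Appendices A.3–A.5. ∎

The difficulty in (c) is that an adaptive algorithm can find some directions in which the dominant noise nearly vanishes, so individual queries can be very informative. We instead bound a log-determinant that counts such directions. The tool is a comparison with the same problem after one activation column is deleted from the noise. Rotational symmetry makes this deletion hard to detect, however the queries are chosen.

### 5.2 The Exact Value of Activations

Let $T_{\rm guided}$, $T_{\rm cal}$ and $T_{\rm bb}$ be the least numbers of rounds needed for $\varepsilon$-accuracy on $\mathcal P(\rho)$ with $q=2$.

**Theorem 5.2.** *For all $p,d\ge1$, $\rho\in[0,1]$ and $\varepsilon\le\varepsilon_0$,*
$$T_{\rm guided}\asymp N,\qquad T_{\rm cal}\asymp N+k\rho N,\qquad T_{\rm bb}\asymp N+k\rho N+kN^{2/3}.$$

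*Proof.* Combine Proposition 4.1 and Theorems 4.2 and 5.1 with $T_{\rm guided}\le T_{\rm cal}\le T_{\rm bb}$. ∎

**Corollary 5.3.** *The largest minimax gain from activation guidance is*
$$\sup_{\varepsilon\le\varepsilon_0}\frac{T_{\rm bb}}{T_{\rm guided}}\asymp1+\rho d+\left(\frac{d^2}{p}\right)^{1/3}.$$

*Proof.* The ratio is of order $1+k\rho+k\varepsilon^{2/3}p^{-1/3}$. We have $k\le d$ and $k\varepsilon^{2/3}\le Cd^{2/3}$. Both bounds are attained, up to constants, at $\varepsilon=\varepsilon_0/\sqrt d$. ∎

Thus the factor $d$ suggested by the cosine analysis becomes a minimax separation exactly when the drift is of constant order. For fixed activations and $p=d$, the separation is of order $d^{1/3}$. By Proposition 3.1, calibration alone achieves $O(N)$ rounds once a minibatch has $m\ge k(2+\log d)$ independent bounded tokens.

## 6 Conclusions

For one linear layer with convex Lipschitz losses, the value of activations has two parts. Knowing their distribution removes the term $kN^{2/3}$, and seeing the current minibatch removes the term $k\rho N$. No guided method improves on the remaining $N$.

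These are comparisons of worst-case complexities, and a particular instance may show a different gain. We do not claim that AGZO itself attains $N$, or that the dependence on growing $q$ in Theorem 5.1 is tight. Nonconvex and multilayer training are not covered.

# Appendix

## A Proofs

### A.1 Standard Facts and Proposition 3.1

**(F1) Quadratic forms.** If $X_1,X_2,X_3$ are positive semidefinite quadratic forms in a centered Gaussian vector, then
$$\mathbb EX_1X_2\le3\,\mathbb EX_1\,\mathbb EX_2,\qquad \mathbb EX_1X_2X_3\le15\,\mathbb EX_1\,\mathbb EX_2\,\mathbb EX_3 .$$
This follows from the inequalities of Minkowski and Hölder and the fourth and sixth Gaussian moments. In the same way, $\mathbb E\|Q^\top a\|^4\le3\|Q\|_F^4$ for a uniform sign vector $a$.

**(F2) Gaussian operator norms.** If $\Gamma$ is a standard Gaussian matrix with $k$ rows and $A$ is fixed, then
$$(\mathbb E\|\Gamma A\|_{\rm op}^4)^{1/4}\le C(\sqrt k\,\|A\|_{\rm op}+\|A\|_F).$$
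This combines the bound on the mean with Gaussian concentration (Halko et al., 2011, Propositions 10.1 and 10.3).

**(F3) SGD.** Let $V_1=0$ and $V_{t+1}=V_t-\eta\widehat G_t$, with conditionally unbiased gradients of a convex function. Let $V_*$ be determined before the first round, with $\mathbb E\|V_*\|_F^2\le1$. Suppose $\frac1T\sum_t\mathbb E\|\widehat G_t\|_F^2\le M$. Telescoping $\|V_t-V_*\|_F^2$ shows that the average iterate has expected excess loss over $V_*$ at most $1/(2\eta T)+\eta M/2$. This equals $\sqrt{M/T}$ for $\eta=(MT)^{-1/2}$.

*Proof of Proposition 3.1.* Let $\Sigma=(e-1)\mathbb Eh_1h_1^\top$, whose trace is at most 2. Then $\mathbb Ee^{h_1h_1^\top}\preceq I+\Sigma$, so $\log\mathbb Ee^{h_1h_1^\top}\preceq\Sigma$. For symmetric matrices with $A$ fixed, $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}e^{A+\log\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3). Applying this $m$ times gives
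$$\mathbb E\operatorname{tr}\exp\big(m(H_BH_B^\top-\Sigma)\big)\le d.$$
Hence $\rho_B=\max\{0,\lambda_{\max}(H_BH_B^\top-\Sigma)\}$ satisfies $\Pr(m\rho_B>\log d+x)\le e^{-x}$, and $(\mathbb E\rho_B^2)^{1/2}\le(\log d+\sqrt2)/m$. The value $\rho=1$ is always admissible, with $\Sigma=0$. ∎

### A.2 Upper Bounds

*Proof of Proposition 4.1.* With $G=QH^\top$ we have $y=a^\top Q(H^+H)\omega$. Thus $\mathbb E_{a,\omega}\widehat G=QH^+HH^\top=G$. By (F1) and (1),
$$\mathbb E\|\widehat G\|_F^2\le3p\,\mathbb E\big[\Lambda_B^2\|H_B\|_F^2\big]\le3p.$$
Now apply (F3). ∎

For the other two algorithms, write $H_t=H_{B_t}$ and $\nabla f(V_tS;B_t)=Q_tH_t^\top$. Define
$$b_t=Q_t^\top a_t,\qquad g_t=SH_tb_t,\qquad \ell_t=g_t^\top\Omega_tg_t,\qquad w_t=\Omega_tg_t/\sqrt{\ell_t},$$
with $w_t=0$ if $\ell_t=0$. Then $y_t=g_t^\top v_t$ has variance $\ell_t$ over $v_t$. Since $\Omega_t^2\preceq\Omega_t$ and $s\,\Omega_tP_t\Omega_t\preceq\Omega_t$,
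$$\|w_t\|\le1,\qquad w_t^\top P_tw_t\le1/s. \tag{5}$$

**Lemma A.1.** *Let $1\le s\le\min\{k,1/\rho\}$ and let $P_*$ be as in (4). There are nonnegative random variables $\beta_t,\delta_t$ with*
$$\ell_t\le\beta_t\,(w_t^\top P_*w_t+\delta_t),\qquad \mathbb E\beta_t^2\le C,\qquad \mathbb E\delta_t^2\le C/s^2.$$

*Proof.* Drop the index $t$. Write $H=H'+H''$, where $H''=\rho_B(\Sigma+\rho_BI)^{-1}H$, or $H''=0$ if $\rho_B=0$. By (2),
$$H'H'^\top\preceq\Sigma,\qquad \|H''\|_{\rm op}^2\le\rho_B,\qquad \|H''\|_F\le\|H\|_F.$$
Since $\sqrt\ell=w^\top SHb$, Cauchy–Schwarz gives
$$\ell\le2\|b\|^2\big(w^\top S\Sigma S^\top w+\|SH''\|_{\rm op}^2\big).$$
Take $\beta=2\tau\|b\|^2$ and $\delta=\|SH''\|_{\rm op}^2$. Given $S$ and the past, $\mathbb E\|b\|^4\le3$. Also $\mathbb E\tau^2\le C$ by (F1), so $\mathbb E\beta^2\le C$. The matrix $H''$ is independent of $S$, so (F2) gives $\mathbb E\delta^2\le C(\rho^2+k^{-2})$. This last bound is immediate when $S=I$. ∎

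**Lemma A.2.** *If $1\le s\le\min\{k,1/\rho\}$ and $T\ge ks^2$, then Algorithm 1 satisfies, for every $\eta$,*
$$\bar\ell:=\frac1T\sum_t\mathbb E\ell_t\le C/s.$$

*Proof.* **Step 1 (potential).** Define
$$\Phi(A)=\min_{\zeta>\lambda_{\max}(A)}\big\{\zeta+\operatorname{tr}(\zeta I-A)^{-1}\big\}.$$
Then $\Phi(0)=2\sqrt k$ and $\Phi(A)\ge\lambda_{\max}(A)\ge\langle A,P_*\rangle$. The minimizer for $A_t$ is $\zeta_t$. Since $\operatorname{tr}R_t^2=1$, we have $R_t\preceq I$ and $\operatorname{tr}R_t\le\sqrt k$.

Drop $t$, and put $D=\psi(vv^\top-\Omega)$ and $Y=R^{1/2}DR^{1/2}$. The choice of $\psi$ gives $Y\preceq I/2$. Therefore $\zeta I-A-D\succ0$ and $(I-Y)^{-1}\preceq I+Y+2Y^2$. Keeping the same $\zeta$ yields
$$\Phi(A+D)\le\Phi(A)+\langle D,P\rangle+2\operatorname{tr}(RY^2).$$
For symmetric matrices, $(M_1-M_2)^2\preceq2M_1^2+2M_2^2$. Together with $(R^{1/2}\Omega R^{1/2})^2\preceq R$, this gives
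$$\operatorname{tr}(RY^2)\le2\theta^2y^2\big[(v^\top Rv)(v^\top Pv)+1\big].$$
By (F1), the right side has mean at most $C\theta^2\sqrt k\,\ell$ over $v$. Telescoping gives
$$\sum_t\mathbb E\langle D_t,P_*-P_t\rangle\le2\sqrt k+C\theta^2\sqrt k\,T\bar\ell. \tag{6}$$

**Step 2 (clipping).** We have
$$0\le\theta|y|-\psi\le2\theta^2y^2\,v^\top Rv,\qquad \langle vv^\top-\Omega,P_*-P\rangle\le v^\top P_*v+1.$$
By (F1), inequality (6) therefore remains true, with a larger $C$, when $D_t$ is replaced by $\theta|y_t|(v_tv_t^\top-\Omega_t)$.

**Step 3 (mean update).** If $\ell>0$, write $v=\xi w+v'$, where $\xi=y/\sqrt\ell$ is standard normal and $v'\sim\mathcal N(0,\Omega-ww^\top)$ is independent of $\xi$. Then
$$\mathbb E_v\big[|y|(vv^\top-\Omega)\big]=\sqrt\ell\;\mathbb E\big[|\xi|(\xi^2-1)\big]\,ww^\top=\sqrt{2\ell/\pi}\;ww^\top .$$
This also holds if $\ell=0$. Substitute it into Step 2 and divide by $\theta T$. Using (5), $\theta=(ks)^{-1/2}$ and $T\ge ks^2$, we get
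$$\frac1T\sum_t\mathbb E\big[\sqrt{\ell_t}\,w_t^\top P_*w_t\big]\le C\left(\frac{\sqrt{\bar\ell}}s+\frac1{s^{3/2}}+\frac{\bar\ell}{\sqrt s}\right). \tag{7}$$

**Step 4 (closing the inequality).** Let $x_t=w_t^\top P_*w_t+\delta_t$. By Cauchy–Schwarz and Lemma A.1, (7) also holds with $x_t$ in place of $w_t^\top P_*w_t$. The same lemma gives $\ell_t\le(\sqrt{\ell_t}\,x_t)^{2/3}\beta_t^{2/3}$ and shows that $\bar\ell$ is finite. By Hölder's inequality,
$$\bar\ell^{\,3/2}\le\frac CT\sum_t\mathbb E\big[\sqrt{\ell_t}\,x_t\big].$$
Thus $z=s\bar\ell$ satisfies $z^{3/2}\le C(\sqrt z+1+z)$, so $z$ is bounded by an absolute constant. ∎

*Proof of Theorem 4.2.* Let $W_*$ minimize $F$ over the unit ball and set $V_*=W_*S^\top$, so that $\mathbb E\|V_*\|_F^2\le1$. If $S$ is Gaussian, then for fixed vectors $x,h$,
$$\mathbb E\big(x^\top(S^\top S-I)h\big)^2\le2\|x\|^2\|h\|^2/k.$$
Summing over the rows of $W_*$ and the columns of $H_B$ gives
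$$\mathbb EF(V_*S)-F(W_*)\le\sqrt{2/k}\;\mathbb E\big[\Lambda_B\|H_B\|_F\big]\le\varepsilon/2 .$$
If $S=I$, this error is zero.

The estimator in step 4 is unbiased for the gradient of $V\mapsto F(VS)$. By (F1), its second moment over $v_t$ is at most $3p\,\ell_t\operatorname{tr}\Omega_t^{-1}\le6pk\,\ell_t$. So if $\bar\ell\le C/s$, then (F3) gives $\varepsilon$-accuracy with $T=\lceil C'kN/s\rceil$ for an absolute constant $C'\ge1$.

For the calibrated algorithm take $s=\min\{k,1/\rho\}$. Since $P_t=P_*$, the bound $\bar\ell\le C/s$ follows from (5) and Lemma A.1.

For Algorithm 1 take $s=\min\{k,1/\rho,N^{1/3}\}$. Then $T\ge kN/s\ge ks^2$, so Lemma A.2 applies. In both cases $kN/s$ has the claimed order. ∎

### A.3 The Hard Instances

Set $\lambda=256e^9\varepsilon$ and $k_0=\min\{d,\lfloor1/(18\lambda^2)\rfloor\}$. For $\varepsilon\le\varepsilon_0$ we have $k_0\ge1$ and $k_0\asymp k$. Our activations vanish outside the first $k_0$ input coordinates. From now on we ignore the other coordinates and write $k$ for $k_0$.

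Fix an integer $r\ge4q+12$. Draw $\Theta\in\mathbb R^{p\times k}$ once, with i.i.d. $\mathcal N(0,\lambda^2/(32pk))$ entries. Let $U\in\mathbb R^{k\times r}$ be an independent standard Gaussian matrix. In the **frozen** family $U$ is drawn once. In the **refreshed** family it is redrawn for each minibatch.

Each minibatch also contains fresh standard Gaussian matrices $Z\in\mathbb R^{p\times r}$ and $Z_0\in\mathbb R^{p\times k}$. With $\sigma=1/(20\sqrt{pkr})$, define
$$H_B=\Big[\frac{I_k}{\sqrt{2k}},\ \frac U{4\sqrt{kr}}\Big],\qquad G_B=\Theta+\sigma\Big(\frac{ZU^\top}{\sqrt r}+\sqrt{\frac rk}\,Z_0\Big),$$
$$f(W;B)=\lambda\operatorname{hub}(\|W\|_F)-\langle G_B,W\rangle .$$
Here $\operatorname{hub}(x)=x^2/2$ for $x\le1$ and $\operatorname{hub}(x)=x-1/2$ otherwise. The use of Gaussian linear losses follows Duchi et al. (2015).

**Membership in the class.** We have $f(W;B)=\varphi_B(WH_B)$ for the convex differentiable function
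$$\varphi_B(Y_1,Y_2)=\lambda\operatorname{hub}(\sqrt{2k}\,\|Y_1\|_F)-\big\langle\sqrt{2k}\,\Theta+\sqrt{2r}\,\sigma Z_0,Y_1\big\rangle-4\sqrt k\,\sigma\langle Z,Y_2\rangle .$$
Call an instance *good* if $\|\Theta\|_F\le\lambda/2$ and, in the frozen family, also $\|U\|_F^2\le8kr$. By Markov's inequality this has probability at least $3/4$. On a good instance we may take
$$\Lambda_B=\frac12+\frac{\sqrt2\,\|Z_0\|_F}{20\sqrt{pk}}+\frac{\|Z\|_F}{5\sqrt{pr}},$$
and $\mathbb E\Lambda_B^4\le1$ by (F1).

A good frozen instance has a fixed $H$ with $\|H\|_F\le1$, so it lies in $\mathcal P(0)$. A good refreshed instance has $(\mathbb E\|H_B\|_F^4)^{1/2}\le\frac12+\frac{\sqrt3}{16}\le1$. For it, take $\Sigma=I_k/(2k)$ and $\rho_B=\|U\|_{\rm op}^2/(16kr)$. By (F2), it lies in $\mathcal P(\rho)$ whenever $C_1/\rho\le r\le k$, for an absolute constant $C_1$.

**Observations.** Every answer is a known quantity minus a linear functional of $G_{B_t}$. We may therefore give the algorithm the numbers $\langle G_{B_t},\Delta_{t,i}\rangle$ for a Frobenius-orthonormal family whose span contains its query directions. This family has $\min\{q,pk\}$ members. We write $q$ for this number, since all our upper bounds on information increase with it.

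Let $U_t$ be the matrix used in round $t$ and $\mathbf U=(U_t)_{t\le T}$. Given $\Theta$, $\mathbf U$ and the past, the answers are Gaussian with means $\langle\Theta,\Delta_{t,i}\rangle$ and covariance $\sigma^2K_t$, where
$$(K_t)_{ij}=\frac rk\mathbf 1_{i=j}+\frac1r\langle\Delta_{t,i}U_t,\Delta_{t,j}U_t\rangle. \tag{8}$$
Let $X$ be the transcript, including the algorithm's random seed. Let $\mathcal I$ be the mutual information between $\Theta$ and $(X,\mathbf U)$.

**Lemma A.3.** *If the algorithm is $\varepsilon$-accurate on every good instance, then $\mathcal I\ge pk$.*

*Proof.* On a good instance, $F$ has global minimizer $W_*=\Theta/\lambda$, with $\|W_*\|_F\le1/2$. Within distance $1/2$ of $W_*$, the excess loss equals $\frac\lambda2\|W-W_*\|_F^2$. By convexity, excess loss at most $4\varepsilon$ implies
$$\|\lambda\widehat W-\Theta\|_F^2\le8\varepsilon\lambda=e^{-9}\lambda^2/32 .$$
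The excess loss is nonnegative, so by Markov's inequality this event has probability at least $(3/4)^2$.

Let $n=pk$. A standard Gaussian vector in $\mathbb R^n$ lies in any given ball of squared radius $\delta n$ with probability at most $(e\delta)^{n/2}$, by multiplying the volume by the maximal density. So the same event would have probability at most $e^{-4n}$ if $\Theta$ were independent of $(X,\mathbf U)$. Data processing for relative entropy gives $\mathcal I\ge\frac9{16}\cdot4n-\log2\ge n$. ∎

**Lemma A.4.** *Let $\alpha=\frac{25}2r\lambda^2$ and $J=\sum_t\sum_{i,j}(K_t^{-1})_{ij}\operatorname{vec}(\Delta_{t,i})\operatorname{vec}(\Delta_{t,j})^\top$. Then*
$$\mathcal I=\frac12\mathbb E\log\det(I+\alpha J)\le\frac\alpha2\sum_t\mathbb E\operatorname{tr}K_t^{-1}.$$

*Proof.* The prior covariance of $\operatorname{vec}\Theta$ is $\sigma^2\alpha I$. Given $\mathbf U$ and the seed, each round's queries are determined by earlier answers. The likelihood is therefore the product of the Gaussian densities described in (8), and the posterior is Gaussian with covariance $\sigma^2(\alpha^{-1}I+J)^{-1}$. Subtracting entropies gives the equality. The inequality follows from $\log\det(I+M)\le\operatorname{tr}M$ and orthonormality. ∎

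### A.4 The Influence of One Activation Column

Fix a round and drop $t$. Let $u$ be the first column of $U$. Define
$$K^{(1)}_{ij}=\tfrac1r\langle\Delta_iu,\Delta_ju\rangle,\qquad K'=K-K^{(1)},\qquad L=K^{-1/2}K^{(1)}K^{-1/2}.$$
Thus $K'\succeq(r/k)I$ is the matrix (8) with that column deleted, and $0\preceq L\prec I$. The next lemma allows the queries to depend on $U$.

**Lemma A.5.** *Suppose $r\ge4q+12$, and suppose $(\Delta_1,\dots,\Delta_q,UO)$ has the same law for every fixed orthogonal $r\times r$ matrix $O$. Then*
$$\mathbb E\operatorname{tr}\big[L^j(I-L)^{-1}\big]\le C(q/r)^j\qquad(j=1,2).$$

*Proof.* **Step 1 (random rotation).** Replace $U$ by $UO$ for an independent Haar matrix $O$, and condition on $U$ and the queries. The matrix $K$ is unchanged, and $u=Uo$ with $o$ uniform on the unit sphere of $\mathbb R^r$. For a unit vector $x\in\mathbb R^q$,
$$x^\top Lx=\|M_xo\|^2,\qquad M_x=r^{-1/2}\sum_i(K^{-1/2}x)_i\,\Delta_iU,\qquad \|M_x\|_F\le1. \tag{9}$$
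In particular, $\operatorname{tr}L$ is a positive semidefinite quadratic form in $o$ whose matrix has trace at most $q$. By Jensen's inequality,
$$\mathbb E(\operatorname{tr}L)^{2j}\le q^{2j}\,\mathbb Eo_1^{4j}\le C(q/r)^{2j}. \tag{10}$$

**Step 2 (one direction).** Let $\chi(x)=\|(I-L)^{1/2}x\|$ and $n=q+3\le r/4$. By (9) and the singular value decomposition of $M_x$, the number $\chi(x)^2$ is a convex combination of $1$ and terms $1-\langle z,o\rangle^2$ with fixed unit vectors $z$. Each such term has law $\mathrm{Beta}(\frac{r-1}2,\frac12)$. Hence
$$\mathbb E\chi(x)^{-2n}\le\prod_{i=1}^n\frac{r-2i}{r-1-2i}\le(1+1/n)^n\le e .$$

**Step 3 (all directions).** The function $\chi$ is 1-Lipschitz, and the unit sphere of $\mathbb R^q$ has a $\delta$-net of size at most $(3/\delta)^q$. For $\delta\le1/12$, Markov's inequality and a union bound give
$$\Pr\Big(\min_{\|x\|=1}\chi(x)\le\delta\Big)\le(3/\delta)^q\,e\,(2\delta)^{2q+6}\le64e\,\delta^6 .$$
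Since $\min_x\chi(x)^2=1-\|L\|_{\rm op}$, integrating this tail yields $\mathbb E(1-\|L\|_{\rm op})^{-2}\le C$.

Finally, $\operatorname{tr}[L^j(I-L)^{-1}]\le(\operatorname{tr}L)^j/(1-\|L\|_{\rm op})$. Cauchy–Schwarz and (10) finish the proof. ∎

### A.5 Proof of Theorem 5.1

**(a) Guided algorithms.** Use the frozen family with $r=4q+12$. Since $K_t\succeq(r/k)I$, Lemmas A.3 and A.4 give
$$pk\le\frac{\alpha k}{2r}\,qT=\frac{25}4\lambda^2k\,qT.$$
Hence $qT\ge cN$.

**(b) Calibrated algorithms.** Let $r=\max\{4q+12,\lceil C_1/\rho\rceil\}$, so that $r\asymp q+1/\rho$. If $r>k$, the claim follows from (a). Otherwise use the refreshed family, in which the law of $H_B$ does not depend on $\Theta$.

The queries in round $t$ are independent of $U_t$, so Lemma A.5 applies. Given the queries and the other columns of $U_t$, the matrix $K_t^{(1)}$ has mean $I/r$. Therefore
$$\mathbb E\operatorname{tr}K_t^{-1}\le\mathbb E\operatorname{tr}(K_t')^{-1}=r\,\mathbb E\operatorname{tr}\big[(K_t')^{-1}K_t^{(1)}\big]=r\,\mathbb E\operatorname{tr}\big[L_t(I-L_t)^{-1}\big]\le Cq .$$
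Lemmas A.3 and A.4 now give $pk\le Cr\varepsilon^2qT$, that is, $qT\ge ckN/r$.

**(c) Black-box algorithms.** Use the frozen family with $r=\lceil16(qN)^{1/3}\rceil$. Since $q\le\sqrt N$, we have $r\ge16q\ge4q+12$. By (8), the law of the transcript depends on $U$ only through $UU^\top$. As $UO$ has the same law as $U$, Lemma A.5 applies in every round.

*Step 1 (reduction to the input space).* Split $J$ into $k\times k$ blocks indexed by the $p$ output rows. Its diagonal blocks sum to
$$\bar J=\sum_t\sum_{i,j}(K_t^{-1})_{ij}\,\Delta_{t,i}^\top\Delta_{t,j}.$$
Define $\bar J'$ in the same way with $K_t'$ in place of $K_t$. Since $(K_t')^{-1}\succeq K_t^{-1}$, we have $\bar J'\succeq\bar J$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Put $\gamma=\alpha/p$. Lemma A.4 and concavity of $\log\det$ give
$$\mathcal I\le\frac p2\,\mathbb E\log\det(I_k+\gamma\bar J)\le\frac p2\,\mathbb E\log\det(I_k+\gamma\bar J'). \tag{11}$$

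*Step 2 (deleting one column).* Let $\mathbb P$ be the law of $(\Theta,U,X)$. Let $\mathbb P'$ be the law obtained by running the same algorithm with answer covariances $\sigma^2K_t'$. Under $\mathbb P'$, the first column $u$ is independent of $X$ and of the other columns.

The chain rule for relative entropy and the bound $\log\det(I-L)\le-\operatorname{tr}L$ give
$$\begin{aligned}\mathrm{KL}(\mathbb P\|\mathbb P')&=\frac12\sum_t\mathbb E\Big[\operatorname{tr}\big(L_t(I-L_t)^{-1}\big)+\log\det(I-L_t)\Big]\\&\le\frac12\sum_t\mathbb E\operatorname{tr}\big[L_t^2(I-L_t)^{-1}\big]\le\frac{CTq^2}{r^2},\end{aligned}\tag{12}$$
where the last step is Lemma A.5. The same lemma gives
$$\mathbb E\,u^\top\bar J'u=r\sum_t\mathbb E\operatorname{tr}\big[L_t(I-L_t)^{-1}\big]\le CTq. \tag{13}$$

*Step 3 (change of measure).* The matrix $\bar J'$ is a function of $X$ and the other columns of $U$. Let
$$\Psi=\tfrac12\log\det(I+\gamma\bar J')-\tfrac\gamma2\,u^\top\bar J'u .$$
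Integrating over the standard Gaussian vector $u$ shows that $\mathbb E_{\mathbb P'}e^\Psi=1$. By Jensen's inequality, $\mathbb E_{\mathbb P}\Psi\le\mathrm{KL}(\mathbb P\|\mathbb P')$. Combining this with (11)–(13), Lemma A.3 and $\gamma\asymp r/N$ gives
$$pk\le\mathcal I\le Cp\,qT\Big(\frac q{r^2}+\frac rN\Big).$$
For our choice of $r$, both terms in parentheses have order $q^{1/3}N^{-2/3}$. Hence $qT\ge c\,kN^{2/3}q^{-1/3}$. ∎
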